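\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\est}{\widehat{\theta}}

\title{Parameter estimation in diagonalizable bilinear\\
equations by second moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cialenco and Lototsky found three formulas that recover the diffusivity of a
stochastic heat equation with multiplicative noise from the Fourier
coefficients of the solution. Their theorem is proved here without It\^o's
formula, Girsanov's theorem, or a uniqueness theorem. The only tools are the
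It\^o isometry and Doob's inequality, which are already needed to construct
the integral in the equation. The same argument and one orthogonal projection
give the maximum likelihood and exact estimators for general diagonalizable
bilinear equations. In that generality the original conditions for almost
sure convergence and for exact estimation are insufficient, and they are
replaced by sharp ones.

\medskip\noindent
\textbf{AMS classification:} Primary 62F12; Secondary 60H15.
\end{abstract}

\section{Introduction}

What one observation can reveal about a parameter $\theta$ depends on how the
possible laws $\mathbf{P}^\theta$ of that observation are related. When the
laws are equivalent, no estimator is free of error, and one has to pass to a
limit, such as long time or small noise \cite{IK}. When they are mutually
singular, one can hope to read off $\theta$ exactly.

Both situations arise for stochastic parabolic equations. An equation is
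called diagonalizable if its operators share an orthonormal basis of
eigenfunctions, so that each Fourier coefficient, or mode, of the solution
obeys a scalar equation. Three types of noise have been studied in this
setting.
\begin{itemize}
\item For {\bf additive} space-time white noise, finitely many modes generate
equivalent laws, and singularity can appear only as their number grows. This
theory begins with Huebner, Khasminskii, and Rozovskii \cite{HKR,HR}; see the
survey \cite{C18}.
\item For {\bf multiplicative noise shared by the modes}, Cialenco and
Lototsky \cite{CL} discovered that two modes can determine $\theta$. Cialenco
\cite{C10} extended this to fractional noise.
\item For {\bf multiplicative noise independent from mode to mode}, finitely
many modes again generate equivalent laws; see Cheng, Cialenco, and Gong
\cite{CCG}.
\end{itemize}

The purpose of this paper is to simplify the proof of the main theorem of
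\cite{CL}, which concerns the It\^o equation
\begin{equation}\label{heat}
du=\theta u_{xx}\,dt+u\,dW(t),\qquad t>0,\quad 0<x<\pi,
\end{equation}
with $\theta>0$ and $u(t,0)=u(t,\pi)=0$. Write $u_k(t)$ for the coefficient of
$u(t,\cdot)$ along $\sqrt{2/\pi}\,\sin(kx)$.

\begin{theorem}[{\cite[Theorem 1.1]{CL}}]\label{main}
Let $u$ solve \eqref{heat}, with $u_k(0)\ne0$ for all $k$. Outside a single
event of probability zero,
\begin{enumerate}
\item[\rm(E1)] $\displaystyle\theta=\lim_{T\to\infty}
\left(\frac1{k^2T}\ln\frac{u_k(0)}{u_k(T)}-\frac1{2k^2}\right)$
for all $k\ge1$;
\item[\rm(E2)] $\displaystyle\theta=\lim_{k\to\infty}
\frac1{k^2T}\ln\frac{u_k(0)}{u_k(T)}$ for all $T>0$;
\item[\rm(E3)] $\displaystyle\theta=\frac1{T(k^2-n^2)}
\ln\frac{u_n(T)u_k(0)}{u_k(T)u_n(0)}$ for all $T>0$ and $n\ne k$.
\end{enumerate}
\end{theorem}

The argument in \cite{CL} finds the estimator from a theorem of Girsanov type,
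uses uniqueness of solutions to keep $u_k$ away from zero, applies It\^o's
formula to $\ln u_k$, and ends with the strong law for $W$. The shortest route
known to us omits the likelihood and takes logarithms in the exponential
formula for geometric Brownian motion; see \cite[Section 4]{C10} and
\cite[Section 2.3]{C18}. The work is then inside that formula. Its usual
proofs rest on It\^o's formula, or on the Wiener chaos expansion and Hermite
polynomials \cite[Theorem 2.4]{Balan}.

We use none of this machinery. If $X$ is a normalized mode and $Z$ is the
exponential it ought to equal, then $\E X^2$, $\E XZ$, and $\E Z^2$ are the
same number, and so $X=Z$. This gives the formula, uniqueness, and
non-vanishing together. The gain over the shortest route is in what the proof
depends on, since It\^o's formula and the quadratic variation behind it are
replaced by a one-dimensional Gaussian integral. A proof that takes It\^o's
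formula for granted occupies fewer lines, and the last step, cancelling $W$
between two modes, is that of \cite{CL}.

The complete proof is in Section \ref{sec:proof} and can be read on its own.
Sections \ref{sec:mle} and \ref{sec:exact} treat the general Theorems 3.1,
3.3, and 4.2 of \cite{CL}, still without stochastic calculus. These cannot be
proved exactly as printed. With infinitely many Wiener processes, the almost
sure convergence in Theorems 3.1(3) and 3.3(3) can fail (Example
\ref{ex:as}). With two Wiener processes, Theorem 4.2 can fail (Example
\ref{ex:none}). We prove sharp replacements for these assertions and the rest
of the three theorems in full. Theorem \ref{main} is not affected.

\section{Bilinear Parabolic Equations}

We work on a stochastic basis $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$
satisfying the usual conditions. A \emph{Wiener process of rate} $M\ge0$ is a
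continuous adapted process $B$ with $B(0)=0$ such that, for $r<s$, the
increment $B(s)-B(r)$ is independent of $\mathcal F_r$ and has law
$\mathcal N(0,M(s-r))$. The It\^o integral is defined on linear combinations
of the processes $\xi\mathbf 1_{(r,s]}$, with $\xi$ bounded and
$\mathcal F_r$-measurable, and is extended by density to all predictable
$f\in L_2(\Omega\times[0,T])$. It has mean zero. We use the It\^o isometry and
Doob's inequality:
\[
\E\Big(\int_0^Tf\,dB\Big)^2=M\,\E\int_0^Tf^2\,dt,
\qquad \E\sup_{t\le T}B(t)^2\le4MT.
\]
As in \cite{CL}, initial conditions are deterministic, and solutions are
continuous, adapted, and square integrable on $\Omega\times[0,T]$ for
every $T$.

\subsection{The Heat Equation}\label{sec:proof}

\begin{lemma}\label{exp}
Let $B$ be a Wiener process of rate $M$ and let $a\in\mathbb R$. Every
solution of $dy=-ay\,dt+y\,dB$, $y(0)=1$, satisfies, with probability one,
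\[
y(t)=\exp\big(B(t)-(a+M/2)t\big)\quad\text{for all }t\ge0.
\]
\end{lemma}

\begin{proof}
Put $X(t)=e^{at}y(t)$. Ordinary integration by parts gives
\begin{equation}\label{X}
X(t)=1+\int_0^tX\,dB.
\end{equation}
(Sum $X(s)-X(r)=e^{ar}(y(s)-y(r))+y(s)(e^{as}-e^{ar})$ over a partition and
let the mesh tend to zero. The $dt$ terms cancel, and the $dB$ term converges
by the isometry.)

Fix $T$ and put $Z=e^{B(T)-MT/2}$, so that $\E Z=1$ and $\E Z^2=e^{MT}$. We
claim that, for all predictable $f\in L_2(\Omega\times[0,T])$,
\begin{equation}\label{dual}
\E\Big[Z\int_0^Tf\,dB\Big]=M\,\E\Big[Z\int_0^Tf\,dt\Big].
\end{equation}
Both sides are linear and continuous in $f$, so we may take
$f=\xi\mathbf 1_{(r,s]}$. The increment $D=B(s)-B(r)$ is independent of
$\xi Ze^{-D}$. Since $D$ is centered Gaussian,
$\E[De^D]=\operatorname{Var}(D)\,\E e^D$. Hence
\[
\E[Z\xi D]=\E[\xi Ze^{-D}]\;\E[De^D]=M(s-r)\,\E[Z\xi],
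\]
which is \eqref{dual}.

By \eqref{X}, both $\E X(t)^2$ and $\E[ZX(t)]$ solve
$g(t)=1+M\int_0^tg(s)\,ds$ on $[0,T]$: the first by the isometry, the second
by \eqref{dual} with $f=X\mathbf 1_{(0,t]}$. Both therefore equal $e^{Mt}$, and
\[
\E\big(X(T)-Z\big)^2=e^{MT}-2e^{MT}+e^{MT}=0.
\]
Apply this to all rational $T$ and use continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The modes of \eqref{heat} satisfy $du_k=-\theta k^2u_k\,dt+u_k\,dW$. By the
lemma, with probability one,
\[
\frac1T\ln\frac{u_k(0)}{u_k(T)}=\theta k^2+\frac12-\frac{W(T)}T
\qquad\text{for all }k\ge1,\ T>0.
\]
Subtracting the same identity for $n$ gives (E3). Dividing by $k^2$ and
letting $k\to\infty$ gives (E2). Finally, by Doob's inequality,
\begin{equation}\label{slln}
\E\sum_{i\ge0}\ \sup_{2^i\le T\le2^{i+1}}\frac{W(T)^2}{T^2}
\le\sum_{i\ge0}\frac{4\cdot2^{i+1}}{4^i}<\infty.
\end{equation}
The terms of the series on the left thus tend to zero almost surely. So
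$W(T)/T\to0$, which gives (E1).
\end{proof}

\begin{remark}
The formula in Lemma \ref{exp} is classical. Identity \eqref{dual} is an
elementary case of Gaussian integration by parts, the duality relation of
Malliavin calculus \cite[Section 1.3]{Nualart}. Testing a linear equation
against exponentials is also the idea of the $S$-transform \cite{HOUZ}. Here
one exponential suffices, because $\E X(T)^2$ is known.
\end{remark}

\subsection{The General Equation}

Let $\{h_k\}$ be an orthonormal basis of a real Hilbert space, and let the
numbers $\lambda_k>0$ be bounded away from zero. Denote by $\mathbf H^\gamma$
the space of series $v=\sum v_kh_k$ with
$\|v\|_\gamma^2=\sum\lambda_k^{2\gamma}v_k^2<\infty$. The model of \cite{CL} is
\begin{equation}\label{gen}
du+(\mathcal A_0+\theta\mathcal A_1)u\,dt=\sum_{j\ge1}\mathcal M_ju\,dW_j,
\qquad u(0)\in\mathbf H^\gamma.
\end{equation}
Here $\theta$ lies in an open set $\Theta\subset\mathbb R$, the $W_j$ are
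independent standard Wiener processes, and the operators are diagonal with
real eigenvalues:
\[
\mathcal A_0h_k=\rho_kh_k,\qquad \mathcal A_1h_k=\nu_kh_k,\qquad
\mathcal M_jh_k=\mu_{jk}h_k.
\]
Put $\mu_k=(\mu_{jk})_{j\ge1}$ and $M_k=|\mu_k|^2$, where $|\cdot|$ is the
norm of $\ell_2$.

\begin{definition}
Equation \eqref{gen} is \emph{parabolic} if, for some $m,\delta,C>0$ and all
$k\ge1$, $\theta\in\Theta$,
\begin{equation}\label{par}
|\rho_k+\theta\nu_k|\le C\lambda_k^{2m},\qquad
M_k+\delta\lambda_k^{2m}\le2(\rho_k+\theta\nu_k)+C.
\end{equation}
\end{definition}

These are the operator inequalities of \cite[Definition 2.1]{CL}, written
coordinate by coordinate. They guarantee a solution with values in
$\mathbf H^\gamma$, the equation holding in $\mathbf H^{\gamma-m}$
\cite[Theorem 3.2.1]{Roz}. Our proofs start from a given solution and use only
the consequence $M_k<\infty$.

For $b\in\ell_2$ put $B^b=\sum_jb_jW_j$. By Doob's inequality the series
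converges in mean square, uniformly on bounded intervals. Its sum is a Wiener
process of rate $|b|^2$. These processes are jointly Gaussian and linear in
$b$, with $\E B^b(t)B^{b'}(s)=\langle b,b'\rangle\min(t,s)$. The $k$-th
coordinate of \eqref{gen} is
\begin{equation}\label{mode}
du_k=-(\rho_k+\theta\nu_k)u_k\,dt+u_k\,dB^{\mu_k}.
\end{equation}
If $u_k(0)=0$, the second moment computation in Lemma \ref{exp} gives
$u_k\equiv0$. We discard such modes. For the others the lemma gives
\begin{equation}\label{Y}
Y_k(t):=\ln\frac{u_k(0)}{u_k(t)}-\Big(\rho_k+\frac{M_k}2\Big)t
=\theta\nu_kt-B^{\mu_k}(t).
\end{equation}
Observing $u_k$ is the same as observing $Y_k$.

\begin{definition}
A \emph{weight} is a finitely supported real sequence $c=(c_k)$ with
$\sum_kc_k\nu_k=1$. For a weight $c$, put
\[
\est(c)=\frac1T\sum_kc_kY_k(T),\qquad \mu(c)=\sum_kc_k\mu_k.
\]
\end{definition}

Every estimator below has this form, and by \eqref{Y} its error is
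\begin{equation}\label{err}
\est(c)-\theta=-\frac{B^{\mu(c)}(T)}T.
\end{equation}

\section{Maximum Likelihood Estimators}\label{sec:mle}

\subsection{The Likelihood Ratio}

For a set $K$ of indices, let $\mathbf P_K^\theta$ be the law of
$\{u_k(t):k\in K,\ t\le T\}$. Formula \eqref{err} suggests making $|\mu(c)|$
as small as possible. This is the Gauss--Markov principle, developed for
singular covariances by Rao \cite{Rao}. The familiar independence of estimator
and residuals then yields the likelihood.

\begin{theorem}\label{lik}
Suppose that $\nu_k\ne0$ for some $k\in K$, and that either $K$ or the number
of Wiener processes is finite. Then some $c^*$ minimizes $|\mu(c)|$ among the
weights supported in $K$. Put $b=\mu(c^*)$ and $\est=\est(c^*)$. If $b\ne0$,
then the laws $\mathbf P_K^\theta$ are equivalent, and
\begin{equation}\label{LR}
\frac{d\mathbf P_K^\theta}{d\mathbf P_K^{\theta_0}}
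=\exp\Big(\frac T{2|b|^2}
\big[(\est-\theta_0)^2-(\est-\theta)^2\big]\Big).
\end{equation}
\end{theorem}

\begin{proof}
The vectors $\mu(c)$ form a nonempty affine space of finite dimension, so the
minimum is attained. Let $e_k$ be the $k$-th unit sequence. For $k\in K$ and
real $s$, the sequence $c^*+s(e_k-\nu_kc^*)$ is a weight. Minimality gives
$\langle\mu_k-\nu_kb,b\rangle=0$. The residuals
\[
R_k(t):=Y_k(t)-\nu_kt\,\est=\frac{\nu_kt}TB^b(T)-B^{\mu_k}(t),
\qquad k\in K,\ t\le T,
\]
have a joint law $\mathbf Q$ that does not depend on $\theta$. Moreover,
$\E[R_k(t)B^b(T)]=t\langle\nu_kb-\mu_k,b\rangle=0$. All these variables are
jointly Gaussian, so $(\est,R)$ has law
$\mathcal N(\theta,|b|^2/T)\otimes\mathbf Q$. The observations and $(\est,R)$
determine each other by maps that do not involve $\theta$. The likelihood ratio
is therefore the ratio of two normal densities at $\est$, which is \eqref{LR}.
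\end{proof}

Maximizing \eqref{LR} over the real line shows that $\est$ is the maximum
likelihood estimator (MLE). For a single mode with $\nu_k\ne0$, the only
weight is $e_k/\nu_k$, and we write
\[
\est_k:=\est(e_k/\nu_k)
=\frac1{\nu_kT}\ln\frac{u_k(0)}{u_k(T)}-\frac{\rho_k+M_k/2}{\nu_k},
\qquad \eta_k:=|\mu(e_k/\nu_k)|^2=\frac{M_k}{\nu_k^2}.
\]
By \eqref{mode} and \eqref{err}, $\est_k$ equals
$-(\nu_kT)^{-1}\int_0^Tdu_k/u_k-\rho_k/\nu_k$, the estimator of
\cite[(3.6)]{CL}. (The term $-\rho_k/\nu_k$ is missing from the logarithmic
form \cite[(3.7)]{CL}.)

\subsection{Consistency and Normality}

In the rest of this section all $\nu_k$ are nonzero, and $e^{-\varepsilon/0}$
is read as $0$.

\begin{theorem}\label{cons}\leavevmode
\begin{enumerate}
\item For every weight $c$ and every $T>0$, the variable
$\sqrt T(\est(c)-\theta)$ has law $\mathcal N(0,|\mu(c)|^2)$. In particular,
$\est_k$ is unbiased, and $(\est_k-\theta)/\sqrt{\eta_k}$ has law
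$\mathcal N(0,1/T)$ whenever $\eta_k>0$.
\item For every weight $c$, $\est(c)\to\theta$ almost surely as $T\to\infty$.
\item Fix $T$. If $\eta_k\to0$, then $\est_k\to\theta$ in mean square. The
convergence is almost sure if the number of Wiener processes is finite, or if
\begin{equation}\label{V}
\sum_ke^{-\varepsilon/\eta_k}<\infty\quad\text{for all }\varepsilon>0.
\end{equation}
\item If the $\mu_k$ are pairwise orthogonal and \eqref{V} fails, then, for
each $T$, the event $\{\est_k\to\theta\}$ has probability zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 and the mean square convergence are read off from \eqref{err}. Part 2
follows from \eqref{err} and \eqref{slln}. With $J$ Wiener processes, the
Cauchy--Schwarz inequality gives
$(\est_k-\theta)^2\le\eta_kT^{-2}\sum_{j\le J}W_j(T)^2\to0$.

A standard normal variable $\zeta$ satisfies
$\frac14e^{-z^2}\le\mathbb P(|\zeta|>z)\le2e^{-z^2/2}$ for $z\ge0$; for the
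lower bound, integrate the density over $z\le|x|\le z+1$. Thus, for $x>0$,
\[
\tfrac14e^{-Tx^2/\eta_k}\le\mathbb P(|\est_k-\theta|>x)
\le2e^{-Tx^2/(2\eta_k)}.
\]
The first Borel--Cantelli lemma completes Part 3. If the $\mu_k$ are
orthogonal, then the $\est_k$ are independent, and the second Borel--Cantelli
lemma gives Part 4.
\end{proof}

Condition \eqref{V} is Vakhania's criterion for independent Gaussian variables
to tend to zero \cite{Vak}; see also \cite{BD}. It holds if $\eta_k\ln k\to0$,
and so whenever $\eta_k$ decays like a power of $k$. By Part 4, no weaker
condition on the sequence $(\eta_k)$ alone is sufficient.

\begin{corollary}[Weighted averages]
Let $\beta_k\ge0$ and $S_N=\sum_{k\le N}\beta_k\to\infty$. For $S_N>0$ put
$\est_{(N)}=S_N^{-1}\sum_{k\le N}\beta_k\est_k$. Then
$\sqrt T(\est_{(N)}-\theta)$ is centered Gaussian with variance
$\big|S_N^{-1}\sum_{k\le N}\beta_k\mu_k/\nu_k\big|^2$, and
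$\est_{(N)}\to\theta$ almost surely as $T\to\infty$. Part 3 of Theorem
\ref{cons} holds for $\est_{(N)}$ as $N\to\infty$.
\end{corollary}

\begin{proof}
Use the weight $c_k=\beta_k/(\nu_kS_N)$, $k\le N$. For the last assertion,
these averages preserve limits in any normed space, because $S_N\to\infty$.
\end{proof}

\begin{example}\label{ex:as}
Let $\lambda_k=k$, $\gamma=0$, $u_k(0)=1/k$, $\Theta=(0,1)$, and
\[
\rho_k=k^2,\qquad\nu_k=1,\qquad\mu_k=e_k/\sqrt{\ln(k+1)}.
\]
Then \eqref{par} holds with $m=\delta=1$ and $C=2$, and
$\eta_k=1/\ln(k+1)\to0$. These are the hypotheses of
\cite[Theorem 3.1(3)]{CL}. But $\sum_ke^{-1/\eta_k}=\infty$, so almost surely
$\est_k$ does not converge to $\theta$. The averages with $\beta_k=2^k$ do not
converge to $\theta$ either, contrary to \cite[Theorem 3.3(3)]{CL}. Indeed,
$S_N\le2\beta_N$, and hence
$|\est_N-\theta|\le2|\est_{(N)}-\theta|+2|\est_{(N-1)}-\theta|$.
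\end{example}

\section{Closed-form Exact Estimators}\label{sec:exact}

The following notion is due to Cialenco and Lototsky
\cite[Definition 4.1]{CL}.

\begin{definition}
A \emph{closed-form exact estimator} is a finite expression, built from
observed values $u_k(t)$ by arithmetic operations and elementary functions,
that equals $\theta$ almost surely for each $\theta\in\Theta$.
\end{definition}

Formula (E3) is $\est(c)$ for the weight $c=(e_k-e_n)/(k^2-n^2)$, which has
$\mu(c)=0$. Such a cancellation is available whenever a closed-form exact
estimator exists.

\begin{theorem}\label{exact}
Equation \eqref{gen} admits a closed-form exact estimator if and only if
$\mu(c)=0$ for some weight $c$, and then $\est(c)$ is one. If there are
$J<\infty$ Wiener processes, then either such a weight exists with at most
$J+1$ nonzero entries, or no measurable function of $\{u(t):t\le T\}$ equals
$\theta$ almost surely for each $\theta\in\Theta$.
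\end{theorem}

\begin{proof}
If $\mu(c)=0$, then $\est(c)=\theta$ by \eqref{err}. Suppose that there is no
such weight. Let $K$ be the finite set of modes used by a given closed-form
expression or, when $J<\infty$, the set of all modes. The laws
$\mathbf P_K^\theta$ are equivalent: by \eqref{Y} they coincide if $\nu_k=0$
on $K$, and otherwise Theorem \ref{lik} applies. A statistic equal to $\theta$
almost surely under $\mathbf P_K^\theta$ has the same value under every other
law of the family, so it is not exact.

Finally, a weight with $\mu(c)=0$ expresses $(1,0)\in\mathbb R\times\mathbb R^J$
as a linear combination of the vectors $(\nu_k,\mu_k)$. At most $J+1$ of them
are needed.
\end{proof}

The hypothesis of \cite[Theorem 4.2]{CL} is that, for some $p$, a finite sum
of determinants $d=\nu_k\mu_{pn}-\nu_n\mu_{pk}$ is nonzero. Equivalently, one
such $d$ is nonzero. If $W_p$ is the only Wiener process, then
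$c=(\mu_{pn}e_k-\mu_{pk}e_n)/d$ is a weight with $\mu(c)=0$. This proves that
theorem for one Wiener process and gives the Brownian case of
\cite[(22)]{C10}. Cialenco \cite[Remark 8(a)]{C10} observes that $J+1$ modes
can eliminate $J$ noises under non-degeneracy assumptions, which are not
specified there. Theorem \ref{exact} gives the precise condition.

We finish with two equations driven by two Wiener processes. In both,
$\lambda_k=k$, $\gamma=0$, $u_k(0)=1/k$, and \eqref{par} holds with
$m=\delta=1$ and $C=2$.

\begin{example}\label{ex:none}
Let $\Theta=(0,1)$, $\rho_k=k^2$, $\nu_k=1$, and $\mu_k=(1,1/k)$. The
hypothesis of \cite[Theorem 4.2]{CL} holds with $p=2$, since
$\nu_1\mu_{22}-\nu_2\mu_{21}=-1/2$. But for every weight the first coordinate
of $\mu(c)$ is $\sum_kc_k=1$. So there is no exact estimator of any kind. The
combination used in \cite[(4.3)]{CL} removes $W_2$ and leaves $W_1$.
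\end{example}

\begin{example}
Let $\Theta=(1,2)$ and consider
\[
du=\theta u_{xx}\,dt+u\,dW_1+(-\partial_x^2)^{1/2}u\,dW_2,
\qquad u(t,0)=u(t,\pi)=0.
\]
Here $\rho_k=0$, $\nu_k=k^2$, and $\mu_k=(1,k)$. The second difference
$c=(e_1-2e_2+e_3)/2$ is a weight with $\mu(c)=0$, and so
\[
\theta=\frac1{2T}
\ln\frac{u_1(0)\,u_2(T)^2\,u_3(0)}{u_1(T)\,u_2(0)^2\,u_3(T)}-\frac12.
\]
\end{example}

\begin{thebibliography}{99}

\bibitem{Balan} R.~M. Balan, \emph{A gentle introduction to SPDEs: the random
field approach}, arXiv:1812.02812.

\bibitem{BD} V.~V. Buldygin and V.~S. Donchenko, \emph{The convergence to zero
of Gaussian sequences}, Math. Notes \textbf{21} (1977), 296--300.

\bibitem{CCG} Z.~Cheng, I.~Cialenco, and R.~Gong, \emph{Bayesian estimations
for diagonalizable bilinear SPDEs}, arXiv:1805.11747.

\bibitem{C10} I.~Cialenco, \emph{Parameter estimations for SPDEs with
multiplicative fractional noise}, arXiv:1002.3911.

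\bibitem{C18} I.~Cialenco, \emph{Statistical inference for SPDEs: an
overview}, Stat. Inference Stoch. Process. \textbf{21} (2018), 309--329;
arXiv:1712.05445.

\bibitem{CL} I.~Cialenco and S.~V. Lototsky, \emph{Parameter estimation in
diagonalizable bilinear stochastic parabolic equations}, Stat. Inference
Stoch. Process. \textbf{12} (2009), 203--219. Statements and numbering are
cited from arXiv:0709.1135.

\bibitem{HOUZ} H.~Holden, B.~{\O}ksendal, J.~Ub{\o}e, and T.~Zhang,
\emph{Stochastic Partial Differential Equations: A Modeling, White Noise
Functional Approach}, Birkh\"auser, 1996.

\bibitem{HKR} M.~Huebner, R.~Khasminskii, and B.~L. Rozovskii, \emph{Two
examples of parameter estimation for stochastic partial differential
equations}, in: Stochastic Processes, Springer, 1993, 149--160.

\bibitem{HR} M.~Huebner and B.~L. Rozovskii, \emph{On asymptotic properties of
maximum likelihood estimators for parabolic stochastic PDE's}, Probab. Theory
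Related Fields \textbf{103} (1995), 143--163.

\bibitem{IK} I.~A. Ibragimov and R.~Z. Khasminskii, \emph{Statistical
Estimation: Asymptotic Theory}, Springer, 1981.

\bibitem{Nualart} D.~Nualart, \emph{The Malliavin Calculus and Related
Topics}, 2nd ed., Springer, 2006.

\bibitem{Rao} C.~R. Rao, \emph{Unified theory of linear estimation},
Sankhy\=a Ser. A \textbf{33} (1971), 371--394.

\bibitem{Roz} B.~L. Rozovskii, \emph{Stochastic Evolution Systems}, Kluwer,
1990.

\bibitem{Vak} N.~N. Vakhania, \emph{Probability Distributions on Linear
Spaces}, North-Holland, 1981.

\end{thebibliography}
\end{document}
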